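# Optimal Quantum Hessian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many quantum queries to the values of a smooth function of $d$ variables are needed to estimate its Hessian. For entrywise accuracy $\varepsilon$ the answer is $d^{3/2}/\varepsilon$, which closes the gap between the $\tilde\Omega(d)$ and $\tilde O(d^{3/2}/\varepsilon)$ bounds of Zhang and Shao. For the derivative of any fixed order $m\ge2$, it is $d^{m-1/2}/\varepsilon$. When the Hessian is sparse or has bounded operator norm, we give polynomially faster algorithms and matching lower bounds. We also obtain the optimal rate in operator norm for functions with finitely many bounded derivatives. The algorithms write differentiation as a convolution, while the lower bounds control the Fourier degree of the final quantum state.

## 1 Introduction

*Second-order methods* use the curvature of an objective to precondition updates, adapt exploration noise and escape saddle points. In many learning problems, such as policy search and the training of variational circuits, the objective is available only through its values. Its derivatives then have to be estimated, and this can dominate the cost of learning.

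For first derivatives, quantum algorithms offer a well-studied saving. Jordan (2005) showed how to read a whole gradient off a quantum Fourier transform. Gilyén et al. (2019) and Cornelissen (2019) proved that $\tilde\Theta(\sqrt d/\varepsilon)$ phase queries are necessary and sufficient for sufficiently smooth functions. Jerbi et al. (2022) applied this to policy gradients.

The Hessian is less well understood. Zhang & Shao (2026) estimate it entrywise with $\tilde O(d^{3/2}/\varepsilon)$ queries, or with $\tilde O(d/\varepsilon)$ if the function can be queried at complex arguments. They also give algorithms for sparse Hessians and an $\tilde\Omega(d)$ lower bound at constant accuracy. They leave open whether their algorithms for real arguments can be improved, in both the dense and the sparse case.

This paper answers both questions. Their dense algorithm is optimal, and their sparse algorithms are not.

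| Target, with entrywise error $\varepsilon$ | Zhang & Shao | This paper |
|---|---|---|
| Hessian | $\tilde\Omega(d)$, $\tilde O(d^{3/2}/\varepsilon)$ | $\tilde\Theta(d^{3/2}/\varepsilon)$ |
| Hessian with $s$ nonzeros per row | $\tilde O(sd/\varepsilon)$ | $\tilde\Theta(d\sqrt s/\varepsilon)$ |
| Hessian with $K$ nonzeros | $\tilde O(d\sqrt K/\varepsilon)$ | $\tilde\Theta(\sqrt{d(d+K)}/\varepsilon)$ |
| Hessian with operator norm at most $L$ | $\tilde O(d^{3/2}/\varepsilon)$ | $\tilde\Theta(\frac d\varepsilon\min\{\sqrt d,\frac L\varepsilon\})$ |
| Derivative of order $m$ | – | $\tilde\Theta(d^{m-1/2}/\varepsilon)$ |

We also treat the usual setting for Newton-type methods, in which the Hessian is only $M$-Lipschitz and the error is measured in operator norm. For bounded objectives the complexity is $\tilde\Theta(d^2M^2/\varepsilon^3)$, and we give the corresponding rate for every order and every degree of smoothness.

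Our lower bound combines the dimension count of Farhi et al. (1999) with the observation that weak queries can be expanded to low order (Cleve et al., 2009). We apply these to functions that encode many bits in a derivative while remaining small everywhere. The closest related bounds concern learning polynomials over finite fields (Montanaro, 2012) and convex optimisation (Augustino et al., 2026; Childs, 2026).

## 2 Background

Fix an order $m\ge2$. The goal is to estimate $D^mf(0)$ with probability at least $2/3$. Constants may depend on $m$, and lower bounds are stated for $d$ larger than a constant.

We view an order-$m$ tensor as a multilinear form $A[x_1,\dots,x_m]$. We write $\|A\|_{\max}$ for the largest modulus of an entry, $\|A\|_F$ for the Frobenius norm, and $\|A\|$ for the *operator norm*, the supremum of the form over Euclidean unit vectors. A *fibre* is the vector obtained by fixing all indices but one. Each fibre has Euclidean norm at most $\|A\|$, so
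$$\|A\|_F^2\le d^{m-1}\|A\|^2. \tag{1}$$

### 2.1 Quantum Derivative Estimation

An algorithm alternates queries with operations that do not depend on $f$. A *phase query* multiplies the amplitude of each register value $\zeta$ by $e^{i\theta(\zeta)f(x(\zeta))}$, where the algorithm chooses $x(\zeta)\in\mathbb R^d$ and $\theta(\zeta)\in[-1,1]$. As in Gilyén et al. (2019), this includes controlled, inverse and fractional queries. We allow continuous registers, and show in Appendix C that our algorithms for smooth functions need only finitely many query points.

If $|f|\le1/2$, a *probability oracle* is a unitary that, controlled on $x$, prepares a state whose first qubit is $1$ with probability $p(x)=(1+f(x))/2$. An algorithm may use this unitary, its inverse and their controlled versions, and must work for every such unitary. We use two conversions from Gilyén et al. (2019, Section 4).

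- **(C1)** Given a probability oracle for $p$, the phase $e^{itp}$ can be applied with error $\xi$ using $O((1+|t|)\log((2+|t|)/\xi))$ queries.
- **(C2)** If $1/4\le p\le3/4$, then $O(\log(1/\xi))$ phase queries give a probability oracle for a function uniformly within $\xi$ of $p$.

For entrywise estimation, fix $B\ge1$, $\varepsilon\in(0,1/3]$ and an integer $k\ge\max\{m+1,\ln(dB/\varepsilon)\}$. The *highly smooth class* $\mathcal H$ consists of all $f\in C^k(\mathbb R^d)$ such that
$$|\partial_v^kf(x)|\le B\ \text{ for all $x$ and all unit $v$},\qquad \|D^mf(0)\|_{\max}\le1 .$$
Zhang and Shao impose the derivative bound only in radial directions and on a bounded domain. Our results hold under either convention, since our algorithms for $\mathcal H$ use only radial derivatives in a ball of arbitrarily small constant radius.

For $\mathcal H$, the tilde notation hides powers of $k$, which is logarithmic in the intended case. Elsewhere it hides powers of the logarithm of the stated bound.

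We use Jordan's algorithm with Gaussian amplitudes, which makes its error Gaussian (compare Chen et al., 2025). Below, $G$ denotes a vector or tensor of independent standard Gaussians.

**Lemma 1 (Gaussian readout).** *Let $\phi:\mathbb R^n\to\mathbb R$, $g\in\mathbb R^n$ and $\tau>0$. One application of the phase $e^{i\phi(y)/(2\tau)}$ yields a sample whose total variation distance from $g+\tau G$ is at most*
$$\frac1{2\tau}\Big(\mathbb E_{y\sim\mathcal N(0,I)}|\phi(y)-g^\top y|^2\Big)^{1/2}.$$

*Proof.* Prepare the state $(2\pi)^{-n/4}e^{-\|y\|^2/4}$, apply the phase, measure the frequency $\omega$ and return $2\tau\omega$. If $\phi(y)=g^\top y$, the density of $\omega$ is proportional to $\exp(-2\|\omega-g/(2\tau)\|^2)$, so the output is $g+\tau G$. In general, $|e^{ia}-e^{ib}|\le|a-b|$ shows that the displayed quantity bounds the distance between the actual and ideal states. It therefore bounds the total variation distance. ∎

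### 2.2 Fourier Analysis

For polynomials, differentiation is convolution with a measure of small total variation $\|\nu\|$. The following consequence of M. Riesz's interpolation formula is proved in Appendix A.

**Lemma 2 (Differentiation rule).** *For every $N\ge m$ there is a signed measure $\nu$ on $[-1,1]$, with at most $(2N)^m$ atoms and $\|\nu\|\le(mN)^m$, such that $\int P\,d\nu=P^{(m)}(0)$ for all polynomials $P$ of degree at most $N$.*

We also need *polarisation*. Let $P$ be a polynomial of degree at most $m$ on $\mathbb R^d$ whose degree-$m$ part is $A[x,\dots,x]$, with $A$ symmetric. For independent uniform signs $\sigma_l$,
$$\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_m\,P\Big(\sum_l\sigma_lx_l\Big)\Big]=m!\,A[x_1,\dots,x_m]. \tag{2}$$

Let $\gamma_\delta$ be the density of $\mathcal N(0,\delta^2I)$ and put $f_\delta=f*\gamma_\delta$. Convolution and differentiation are both Fourier multipliers, so a derivative can be placed on either factor:
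$$D^mf_\delta=f*D^m\gamma_\delta=(D^mf)*\gamma_\delta . \tag{3}$$
The first form holds for all bounded measurable $f$, and the second when $f$ has bounded derivatives up to order $m$. Fellows et al. (2018) use this classical identity to pass between policy gradient estimators of different orders. We use the first form for estimation and the second to bound the bias.

Finally, *Bernstein's inequality* states that an entire function of exponential type at most $w$, bounded by $a$ on the real line, has $j$th derivative bounded there by $aw^j$.

## 3 Main Result

We prove two general upper bounds and one general lower bound. Section 4 specialises them to obtain the optimal rates.

We begin with $f\in\mathcal H$, and write $A=D^mf(0)$ and $\Lambda=\ln(d/\varepsilon)$. The first step follows the finite-difference approach of Gilyén et al. and of Zhang and Shao. What matters here is that reading fewer coordinates is cheaper.

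**Lemma 3 (Probes).** *Let $J\subseteq[d]$ be nonempty, let $u_2,\dots,u_m\in\{\pm1\}^d$, and let $\tau\ge\varepsilon/4$. For any constant $c$, we can sample*
$$\big(A[e_i,u_2,\dots,u_m]\big)_{i\in J}+\tau G$$
*up to total variation distance $(\varepsilon/d)^c$, using $\tilde O\big(1+\sqrt{|J|}\,d^{(m-1)/2}/\tau\big)$ phase queries.*

*Proof.* Take $\nu$ from Lemma 2 with $N=k-1$, and put $\rho=e^{-\kappa(m+1)}$ for a constant $\kappa\ge1$. For $x_1,\dots,x_m$ in the unit ball, define
$$h(x_1,\dots,x_m)=\frac{(m/\rho)^m}{m!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_m\int f\Big(\frac{t\rho}m\sum_l\sigma_lx_l\Big)\,d\nu(t)\Big].$$
As a function of $t\in[-1,1]$, the integrand is within $B\rho^k/k!$ of its Taylor polynomial of degree $k-1$. Lemma 2 and (2) give
$$|h-A[x_1,\dots,x_m]|\le\frac{m^{2m}k^m}{m!\,k!}B\rho^{k-m}\le C(\varepsilon/d)^\kappa .$$
Here we used $k-m\ge k/(m+1)$ and $e^{-k}\le\varepsilon/(dB)$. The constant $C$ does not depend on $\kappa$.

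Let $R=\sqrt{|J|}+\sqrt{8\kappa\Lambda}$. For $y\in\mathbb R^J$ with $\|y\|\le R$, set
$$\phi(y)=R\,d^{(m-1)/2}\,h\big(y/R,\ u_2/\sqrt d,\ \dots,\ u_m/\sqrt d\big),$$
and set $\phi(y)=0$ otherwise. The target vector $g=(A[e_i,u_2,\dots,u_m])_{i\in J}$ has norm at most $d^m$. Gaussian concentration gives $\Pr(\|y\|>R)\le(\varepsilon/d)^{4\kappa}$. Applying Cauchy–Schwarz on this event, we obtain
$$\big(\mathbb E|\phi(y)-g^\top y|^2\big)^{1/2}=O\big(R\,d^m(\varepsilon/d)^\kappa\big).$$
For large enough $\kappa$, Lemma 1 gives the required accuracy.

The phase $\phi/(2\tau)$ is a sum of $O(k^m)$ terms of the form $\theta f(x)$, with $\sum|\theta|=O(k^mR\,d^{(m-1)/2}/\tau)$. Each term costs $\lceil|\theta|\rceil$ queries. ∎

Algorithm 1 uses probes as random sign sketches, in the manner of Alon et al. (1999) and Charikar et al. (2002). It first measures the size of each slice of the tensor. It then reads slices of similar size together, at a noise level equal to that size.

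The algorithm refines a known tensor $A_0$. Put $\Delta=A-A_0$. A *random probe* draws fresh uniform sign vectors, calls Lemma 3 and subtracts the known contribution of $A_0$. Ideally it returns
$$Y_i=\Delta[e_i,u_2,\dots,u_m]+\tau G_i,\qquad i\in J.$$

> **Algorithm 1** Estimation by slice size (inputs $A_0$, $F$, $\eta$)
>
> 1. Make $O(\Lambda)$ random probes with $J=[d]$ and $\tau=\eta$. Let $\hat v_i$ be the median-of-means estimate of $\mathbb EY_i^2$.
> 2. Let $\tau_i$ be the least of $\eta,2\eta,4\eta,\dots$ with $\tau_i^2\ge2\hat v_i$. Abort if $\sum_i\tau_i^2>12(F^2+d\eta^2)$ or $\max_i\tau_i^2>24d^{m-1}$.
> 3. For each value $\tau$ taken by the $\tau_i$, make $O(\Lambda\tau^2/\eta^2)$ random probes with noise $\tau$ and index set $J_\tau=\{i:\tau_i=\tau\}$.
> 4. For $i\in J_\tau$, estimate $\Delta_{i,j_2,\dots,j_m}$ by the median of means of $Y_i\,u_{2,j_2}\cdots u_{m,j_m}$ over these probes. Add $A_0$ and return the result.

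**Theorem 1 (Entrywise Estimation).** *Let $f\in\mathcal H$ and $\eta\in[\varepsilon/4,1]$. Suppose that $\|A-A_0\|_{\max}\le1$ and $\|A-A_0\|_F\le F$. With probability at least $1-\varepsilon/3$, Algorithm 1 returns $A$ with entrywise error at most $\eta$. It always uses*
$$\tilde O\left(\frac{d^{m/2}}\eta+\frac{d^{(m-1)/2}F}{\eta^2}\right) \tag{4}$$
*phase queries.*

*Proof.* The number of probes is polynomial in $d/\varepsilon$. By Lemma 3, we may treat them as ideal at a cost of $\varepsilon/6$ in failure probability. Recall that the median of means of $O((1+V/\eta^2)\log(1/\beta))$ samples of variance at most $V$ has error at most $\eta$ with probability $1-\beta$. We take $\beta=\varepsilon/(12d^m)$ for each of the at most $2d^m$ estimates.

Let $b_i$ be the Frobenius norm of the slice $\Delta[e_i,\cdot,\dots,\cdot]$. In step 1,
$$\mathbb EY_i^2=v_i:=b_i^2+\eta^2 .$$
Bonami's inequality bounds the fourth moment of a degree-$(m-1)$ polynomial in independent signs by $9^{m-1}$ times its squared second moment. Hence $\mathbb EY_i^4=O(v_i^2)$, and step 1 gives $|\hat v_i-v_i|\le v_i/2$. It follows that $v_i\le\tau_i^2\le12v_i$. Since $\sum_ib_i^2\le F^2$ and $v_i\le2d^{m-1}$, the algorithm does not abort.

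In step 4, the variable $Y_iu_{2,j_2}\cdots u_{m,j_m}$ has mean $\Delta_{i,j_2,\dots,j_m}$ and second moment $b_i^2+\tau_i^2\le2\tau_i^2$. The probes of step 3 therefore give error at most $\eta$.

Step 1 costs $\tilde O(d^{m/2}/\eta)$ queries. If the algorithm passes step 2, there are $O(\Lambda)$ values of $\tau$, each at most $5d^{(m-1)/2}$. The additive $1$ in Lemma 3 is then negligible, and one value of $\tau$ costs
$$\tilde O\left(\frac{\tau^2}{\eta^2}\cdot\frac{\sqrt{|J_\tau|}\,d^{(m-1)/2}}\tau\right)=\tilde O\left(\frac{d^{(m-1)/2}\sqrt{F^2+d\eta^2}}{\eta^2}\right),$$
because $|J_\tau|\tau^2\le12(F^2+d\eta^2)$. This proves (4). ∎

When $f$ has few derivatives, the Taylor remainder in Lemma 3 is too large. The next theorem estimates a derivative of the convolution $f_\delta$ instead, and assumes no smoothness. We isolate one Hermite degree by averaging the noise semigroup against a signed measure, a device due to Pisier (1980). The use of independent errors to control an operator norm follows van Apeldoorn et al. (2023).

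**Theorem 2 (Derivatives of a Gaussian Convolution).** *Let $f:\mathbb R^d\to[-1/2,1/2]$ be measurable, and let $\delta,\varepsilon>0$. For any constant $\beta>0$, the tensor $D^mf_\delta(0)$ can be estimated to within $\varepsilon$ in operator norm, with probability at least $1-\beta$, using*
$$\tilde O\left(d^{m-1}+\frac{d^{m/2}}{\varepsilon\delta^m}\right)$$
*queries to a phase or probability oracle.*

*Proof.* Put $A=\delta^mD^mf_\delta(0)$. Expand $g(z)=f(\delta z)$ into its Hermite components $g_j$, which are orthogonal under the standard Gaussian measure. By the first form of (3), $m!\,g_m$ is a polynomial whose degree-$m$ part is $A[x,\dots,x]$. For $|\rho|<1$ and a standard Gaussian $Z$, Mehler's formula gives
$$U_\rho g(x):=\mathbb E\,g\big(\rho x+\sqrt{1-\rho^2}\,Z\big)=\sum_j\rho^jg_j(x).$$
Take $\nu$ from Lemma 2. Orthogonality and $\|g\|_{L^2}\le1$ imply
$$\Big\|\int U_{t/2}\,g\;d\nu(t)-2^{-m}m!\,g_m\Big\|_{L^2}\le2^{-N}\|\nu\|. \tag{5}$$
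Define $W=(2\sqrt m)^m\|\nu\|/m!=O(N^m)$ and
$$h(x_1,\dots,x_m)=\frac{(2\sqrt m)^m}{m!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_m\int U_{t/2}\,g\Big(\frac1{\sqrt m}\sum_l\sigma_lx_l\Big)\,d\nu(t)\Big].$$
If the $x_l$ are independent standard Gaussians, then $m^{-1/2}\sum_l\sigma_lx_l$ is standard Gaussian for each $\sigma$. Thus (2) and (5) yield
$$\big(\mathbb E\,|h-A[x_1,\dots,x_m]|^2\big)^{1/2}\le2^{-N}W. \tag{6}$$

The quantity $h/W$ is the expectation of a known sign times a value of $f$, over a known distribution of $(\sigma,t,Z)$. Prepare this distribution in superposition, query the probability oracle at the corresponding point, and flip the first qubit when the sign is negative. This gives a probability oracle for $(1+h/W)/2$ with one query. By (C1), the phase $e^{ih/(2\tau)}$ costs $\tilde O(1+W/\tau)$ queries. If we start from a phase oracle, we first apply (C2), which changes $h$ by at most $2W\xi$.

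For $l=2,\dots,m$, independently draw $X_l=r_lO_l$, where $r_l$ has the $\chi_d$ distribution and $O_l$ is an independent uniformly random orthogonal matrix. Each column of $X_l$ is marginally standard Gaussian. For each of the $d^{m-1}$ tuples $(j_2,\dots,j_m)$, apply Lemma 1 to
$$\phi(y)=h(y,X_2e_{j_2},\dots,X_me_{j_m}).$$
By (6) and Jensen's inequality, the outputs, jointly with the $X_l$, are within total variation distance $d^{m-1}2^{-N}W/(2\tau)$ of the ideal tensor
$$A[\,\cdot\,,X_2\,\cdot\,,\dots,X_m\,\cdot\,]+\tau G .$$
Choosing $N$ and $\log(1/\xi)$ of order $\log(2+d+1/\tau)$ makes this distance and all conversion errors total at most $\beta/2$.

Now undo the changes of basis $X_l$. In the ideal case, the resulting estimate of $A$ has operator norm error $\tau\|G\|/(r_2\cdots r_m)$. With probability at least $1-\beta/2$, every $r_l$ is $\Omega(\sqrt d)$ and $\|G\|=O(\sqrt d)$; see Appendix B. The error is then at most $C\tau d^{1-m/2}$.

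Set $\tau=\varepsilon\delta^md^{m/2-1}/C$ and divide the estimate by $\delta^m$. The total cost is $\tilde O(d^{m-1}(1+1/\tau))$, as claimed. ∎

We turn to the lower bound. Let $n=\lfloor d/m\rfloor$ and split the first $mn$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^n$. For $1\le s\le n$, define
$$\Omega_s=\{(i_1,\dots,i_m)\in\mathbb Z_n^m:\ i_1+\dots+i_m\in\{0,\dots,s-1\}\}.$$
This set has $D=sn^{m-1}$ elements, with exactly $s$ in each fibre. We identify $S\in\{\pm1\}^{\Omega_s}$ with a tensor that vanishes outside $\Omega_s$. By Appendix B, at least half of these tensors satisfy
$$\|S\|\le\lambda\sqrt s,\qquad\lambda=\begin{cases}C&s=n,\\ C(\ln d)^{(m+1)/2}&s<n.\end{cases} \tag{7}$$
Call the set of such tensors $\mathcal S$. For $\alpha,w>0$ and $\operatorname{sinc}t=\sin t/t$, our hard instances are
$$f_S(x)=\alpha\,S[x^{(1)},\dots,x^{(m)}]\,\operatorname{sinc}^m\!\big(w\|x\|/m\big).$$

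**Theorem 3 (Lower Bound).** *Put $a=\alpha\lambda\sqrt s\,(m/w)^m$.*

1. *For $S\in\mathcal S$, we have $|\partial_v^jf_S(x)|\le aw^j$ for all $x$, all unit $v$ and all $j\ge0$.*
2. *For $S\in\mathcal S$, the tensor $D^mf_S(0)$ consists of $m!$ disjoint transposed copies of $\alpha S$ and is zero elsewhere. Its operator norm is at most $m!\,\alpha\lambda\sqrt s$.*
3. *Suppose that, for every $S\in\mathcal S$, an algorithm recovers at least $7/8$ of the signs of $S$ with probability at least $2/3$. Then it makes*
$$T\ge\frac{sn^{m-1}}{110\,a}$$
*phase queries. If $a\le1/3$, the same bound holds for probability oracles.*

*Proof.* Since $\|x\|\,|\operatorname{sinc}(w\|x\|/m)|\le m/w$, we have $|f_S|\le a$. On a line $x+tv$, put $Q(t)=t^2+2t\,x^\top v+\|x\|^2$. The function
$$\operatorname{sinc}\big(b\sqrt{Q(t)}\big)=\int_0^1\cos\big(bu\sqrt{Q(t)}\big)\,du$$
is entire, with modulus at most $e^{b(|t|+\|x\|)}$. Hence $t\mapsto f_S(x+tv)$ has exponential type at most $w$, and Bernstein's inequality proves the first claim. The second follows because the sinc factor is $1+O(\|x\|^2)$.

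For the third claim, defer all measurements to the end. Let $\psi_S(z)$ be the final state when $f_S$ is replaced by $zf_S$, continued analytically in $z$. For $|z|\le e$, each phase query has norm at most $e^{ea}$.

In the probability model, choose the oracle that rotates one qubit by the angle $\pi/4+\frac12\arcsin f_S(x)$. If $a\le1/3$, this rotation and its inverse are analytic on a neighbourhood of $|z|\le e$. They obey the same norm bound, because $|\arcsin u|\le\pi|u|/2$ for complex $|u|\le1$.

In either model, therefore, $\|\psi_S(z)\|\le e^{eTa}$ on $|z|=e$. By Cauchy's estimate, the coefficient of $z^j$ has norm at most $e^{eTa-j}$. Truncating the series at degree $q=\lceil eTa\rceil+2$ changes $\psi_S=\psi_S(1)$ by at most $e^{-2}/(e-1)<0.08$.

Since $f_S$ is linear in $S$, the coefficient of $z^j$ is a vector-valued polynomial of degree at most $j$ in the entries of $S$. The truncated state thus has Fourier degree at most $q$ on $\{\pm1\}^D$. All the truncated states lie in one subspace, of dimension at most $\sum_{j\le q}\binom Dj$. Let $P$ be the orthogonal projection onto it.

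Let $\Pi_S$ be the measurement operator for the event that the output is within Hamming distance $D/8$ of $S$. For $S\in\mathcal S$,
$$\operatorname{tr}(P\Pi_SP)\ge\|\Pi_S^{1/2}P\psi_S\|^2\ge\big(\sqrt{2/3}-0.08\big)^2\ge\tfrac12 .$$
A Hamming ball of radius $D/8$ has at most $2^{0.55D}$ points, so $\sum_S\Pi_S\preceq2^{0.55D}I$. Summing over $\mathcal S$ gives
$$2^{D-2}\le2^{0.55D}\sum_{j\le q}\binom Dj .$$
If $q\le D/20$, the last sum is at most $2^{0.29D}$, which is impossible for $D\ge120$. Hence $eTa\ge D/20-3\ge D/40$, and the claim follows. ∎

## 4 Applications

We first record what Theorem 3 gives for $\mathcal H$. Take $\alpha=2\varepsilon$, so that an estimate with entrywise error $\varepsilon$ reveals every sign. Then $a\le C_0\,d\,w^{-m}$ for a constant $C_0\ge4$. Choose $w=w_0:=e^{-(m+1)}/C_0$. Since $k-m\ge\max\{1,(\ln d)/(m+1)\}$, we have $aw_0^k\le1$, so every $f_S$ with $S\in\mathcal S$ lies in $\mathcal H$. Entrywise estimation on this family requires
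$$T=\Omega\left(\frac{d^{m-1}\sqrt s}{\lambda\varepsilon}\right). \tag{8}$$

### 4.1 Dense Derivatives

**Corollary 1.** *On $\mathcal H$, estimating $D^mf(0)$ with entrywise error $\varepsilon$ has query complexity $\tilde\Theta(d^{m-1/2}/\varepsilon)$. The lower bound has no logarithmic loss.*

*Proof.* The lower bound is (8) with $s=n$. For the upper bound, we show more generally that if $A=D^mf(0)$ has at most $K$ nonzero entries, then
$$\tilde O\big(d^{(m-1)/2}\sqrt{d+K}/\varepsilon\big) \tag{9}$$
queries suffice. The corollary is the case $K=d^m$.

Starting from $A_0=0$, we construct tensors $A_j$ whose support lies within that of $A$ and which satisfy $\|A-A_j\|_{\max}\le2^{-j}$. Given $A_{j-1}$, apply Theorem 1 with $F=2^{1-j}\sqrt K$ and $\eta=2^{-j-1}$. Then set to zero every entry of modulus at most $\eta$. This removes all entries outside the support of $A$ and leaves error at most $2\eta$.

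We stop after $\lceil\log_2(1/\varepsilon)\rceil\le1/\varepsilon$ rounds. Each round has $\eta\ge\varepsilon/4$ and fails with probability at most $\varepsilon/3$. The costs (4) form a geometric series whose sum is (9). ∎

Classical finite differences use $O(d^m)$ exact evaluations. Phase queries therefore save at most a factor of order $\sqrt d$ over this count, whatever the order $m$.

### 4.2 Sparse Hessians

**Corollary 2.** *Let $m=2$ and consider entrywise error $\varepsilon$ on $\mathcal H$, with the positions of the nonzero entries unknown.*

1. *With at most $s$ nonzero entries per row, where $1\le s\le d$, the query complexity is $\tilde\Theta(d\sqrt s/\varepsilon)$.*
2. *With at most $K$ nonzero entries in total, where $2\le K\le d^2$, it is $\tilde\Theta(\sqrt{d(d+K)}/\varepsilon)$.*

*Proof.* Both upper bounds follow from (9), with $K=sd$ in the first case.

The hard Hessians with parameter $s$ have at most $s$ nonzero entries per row and $2ns\le sd$ in total. Using (8) with parameter $\min\{s,n\}$ proves the first lower bound. Using parameter $\min\{\lfloor K/d\rfloor,n\}$ proves the second when $K\ge d$.

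For $K<d$, we apply the hybrid argument as in Gilyén et al. (2019). For $i<j$, let
$$f_{ij}(x)=3\varepsilon\,x_ix_j\operatorname{sinc}^2(w_0\|x\|/2).$$
Bernstein's inequality gives $|\partial_v^kf_{ij}|\le4w_0^{k-2}\le1$, so $f_{ij}\in\mathcal H$. Its Hessian at zero has two nonzero entries, both equal to $3\varepsilon$. A correct algorithm distinguishes $f_{ij}$ from the zero function, so the final states satisfy $\|\psi_{ij}-\psi_0\|\ge1/3$. Replacing one query at a time and applying Cauchy–Schwarz gives
$$\frac19\binom d2\le\sum_{i<j}\|\psi_{ij}-\psi_0\|^2\le T^2\sup_x\sum_{i<j}f_{ij}(x)^2\le9T^2\varepsilon^2(2/w_0)^4 .$$
Hence $T=\Omega(d/\varepsilon)$. ∎

### 4.3 Bounded Curvature

An objective with an $L$-Lipschitz gradient has $\|D^2f(0)\|\le L$. This changes the rate at low accuracy.

**Corollary 3.** *Suppose that $L\ge2\varepsilon$ if $m=2$, and $L\ge\varepsilon\ln^md$ if $m\ge3$. For $f\in\mathcal H$ with $\|D^mf(0)\|\le L$, entrywise estimation has query complexity*
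$$\tilde\Theta\left(\frac{d^{m-1}}\varepsilon\min\Big\{\sqrt d,\ \frac L\varepsilon\Big\}\right).$$

*Proof.* By (1), Theorem 1 applies with $A_0=0$, $\eta=\varepsilon$ and $F=d^{(m-1)/2}L$. Since $m/2\le m-1$ and $L\ge\varepsilon$, its cost is $\tilde O(d^{m-1}L/\varepsilon^2)$. Corollary 1 gives the other term of the minimum.

Let $\lambda_*$ be the larger of the two values in (7). If $L\ge\varepsilon\ln^md$, choose
$$s=\min\Big\{n,\ \Big\lfloor\Big(\frac L{2\,m!\,\lambda_*\varepsilon}\Big)^2\Big\rfloor\Big\},$$
which is positive for large $d$. By Theorem 3, the hard tensors have norm at most $L$, and (8) gives the lower bound.

In the remaining case, $m=2$ and $2\le L/\varepsilon<\ln^2d$. Take $s=1$. Then $S$ is a signed permutation matrix, so the Hessian has norm $2\varepsilon\le L$, and (8) gives $\tilde\Omega(d/\varepsilon)$. ∎

For constant $L$ and $\varepsilon$, Hessian estimation thus needs only $\tilde\Theta(d)$ queries.

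### 4.4 Finite Smoothness

We now fix $k>m$ and allow constants to depend on it.

**Corollary 4.** *Consider functions $f\in C^k(\mathbb R^d)$ with $|f|\le1/2$ and $|\partial_v^kf|\le M$ for all unit $v$. There is a constant $c>0$ such that, for $0<\varepsilon\le cM^{m/k}$, estimating $D^mf(0)$ to within $\varepsilon$ in operator norm has query complexity*
$$\tilde\Theta\left(d^m\,M^{m/(k-m)}\,\varepsilon^{-k/(k-m)}\right)$$
*with either oracle. The lower bound has no logarithmic loss.*

*Proof.* By Banach's theorem, the operator norm of a symmetric tensor is attained at equal arguments, so $\|D^kf(x)\|\le M$. The lower derivatives are bounded as well, by the Landau–Kolmogorov inequality on lines.

Let $\mathcal P$ denote convolution with $\gamma_\delta$. For any $g$ with bounded derivatives up to order $i+1$, the second form of (3) gives
$$\sup_x\|D^i(I-\mathcal P)g(x)\|\le\delta\sqrt d\,\sup_x\|D^{i+1}g(x)\|.$$
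Put $j=k-m$ and choose $\delta$ so that $\delta\sqrt d=(\varepsilon/(2M))^{1/j}$. Iterating the inequality shows that $\|D^m(I-\mathcal P)^jf(0)\|\le\varepsilon/2$. Moreover,
$$f-(I-\mathcal P)^jf=\sum_{i=1}^j(-1)^{i+1}\binom ji f_{\delta\sqrt i}.$$
Apply Theorem 2 to each of these $j$ convolutions, with accuracy $\varepsilon/2^{j+1}$ and failure probability $1/(3j)$. The cost is
$$\tilde O\big(d^{m-1}+d^m(M/\varepsilon)^{m/j}/\varepsilon\big),$$
and the second term dominates when $\varepsilon\le cM^{m/k}$.

For the lower bound, use Theorem 3 with $s=n$ and $\alpha=3\varepsilon/\sqrt n$. Then $a=C_1\varepsilon w^{-m}$ for a constant $C_1$. Choose $w=(M/(C_1\varepsilon))^{1/j}$, so that
$$aw^k=M,\qquad a=(C_1\varepsilon)^{k/j}M^{-m/j}\le1/3$$
when $c$ is small enough. The hard instances belong to the class.

By (1), an estimate with operator norm error $\varepsilon$ has squared Frobenius error at most $n^{m-1}\varepsilon^2$ on the block containing $\alpha S$. It therefore gets at most $n^{m-1}\varepsilon^2/\alpha^2=n^m/9$ signs wrong. Theorem 3 gives $T\ge n^m/(110a)$, which is the stated bound. ∎

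Taking $m=2$ and $k=3$ gives the rate $\tilde\Theta(d^2M^2/\varepsilon^3)$ stated in the introduction.

### 4.5 Gaussian Policies

If $f$ is a bounded reward, then $f_\delta(\mu)$ is the expected reward of the policy $\mathcal N(\mu,\delta^2I)$. Its Hessian in $\mu$ is twice its gradient with respect to the covariance. Theorem 2 therefore gives a covariance update without any smoothness assumption on the reward.

**Corollary 5.** *There is a constant $c'>0$ such that the following holds when $\varepsilon\delta^2d\le c'$. Estimating $D^2f_\delta(0)$ to within $\varepsilon$ in operator norm, for all measurable $f$ with $|f|\le1/2$, has query complexity $\tilde\Theta(d/(\varepsilon\delta^2))$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, consider the class of Corollary 4 with $m=2$, $k=3$ and $M=\varepsilon/(\delta\sqrt d)$. On this class $\|D^2f_\delta(0)-D^2f(0)\|\le\varepsilon$, so the algorithm estimates $D^2f(0)$ to within $2\varepsilon$. For small $c'$, the hypothesis ensures $2\varepsilon\le cM^{2/3}$. Corollary 4 then gives the bound $\Omega(d^2M^2/\varepsilon^3)=\Omega(d/(\varepsilon\delta^2))$. ∎

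## 5 Conclusions

We determined the quantum query complexity of estimating Hessians and higher derivatives up to logarithmic factors. The $d^{3/2}/\varepsilon$ rate for dense Hessians cannot be improved, whereas sparsity and bounded curvature allow polynomial savings over earlier algorithms. Gaussian convolution gives the optimal operator norm rate at every finite degree of smoothness. These results concern queries only. We have not optimised gate counts or logarithmic factors, and for sparse tensors of order $m\ge3$ we do not claim that (9) is tight for every $K$.

## A The Differentiation Rule

Riesz's formula states that every trigonometric polynomial $g$ of degree at most $N$ satisfies $g'(0)=\sum_{\ell=1}^{2N}c_\ell\,g(\theta_\ell)$, where
$$\theta_\ell=\frac{(2\ell-1)\pi}{2N},\qquad c_\ell=\frac{(-1)^{\ell+1}}{4N\sin^2(\theta_\ell/2)},\qquad\sum_\ell|c_\ell|=N .$$
Let $\nu_1$ place mass $mc_\ell$ at $(\sin\theta_\ell)/m$. Applying the formula to $g(\theta)=P(x+(\sin\theta)/m)$ gives
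$$\int P(x+t)\,d\nu_1(t)=P'(x)$$
for every polynomial $P$ of degree at most $N$. The $m$-fold convolution $\nu=\nu_1*\dots*\nu_1$ therefore computes the $m$th derivative. It is supported in $[-1,1]$, has at most $(2N)^m$ atoms, and satisfies $\|\nu\|\le(mN)^m$. This proves Lemma 2. ∎

## B Norms of Random Tensors

**Dense tensors.** The unit sphere of $\mathbb R^n$ has a $1/(2m)$-net with at most $(1+4m)^n$ points. By multilinearity, $\|S\|$ is at most twice the maximum of $|S[x_1,\dots,x_m]|$ over tuples from the net. If the entries are independent signs or standard Gaussians, each such value exceeds $u$ with probability at most $2e^{-u^2/2}$. A union bound gives $\|S\|=O(\sqrt n)$ with any prescribed constant probability. This proves (7) for $s=n$, and the bound on $\|G\|$ in Theorem 2.

**Sparse tensors.** We decompose vectors by level sets, a standard device for random tensors (see Nguyen et al., 2015). Call a unit vector *flat* if its nonzero entries have equal modulus. Let $x$ be a unit vector with ordered moduli $x_1^*\ge\dots\ge x_n^*$, and set $x_{n+1}^*=0$. Then $x$ is a combination of flat vectors with nonnegative coefficients $\sqrt j\,(x_j^*-x_{j+1}^*)$. These sum to
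$$\sum_jx_j^*\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\ln n}.$$
Hence $\|S\|$ is at most $(1+\ln n)^{m/2}$ times the maximum of $|S[x_1,\dots,x_m]|$ over flat tuples.

Consider a flat tuple with support sizes $j_1,\dots,j_m$, and let $j$ be the largest of them. Each fibre meets $\Omega_s$ in $s$ points, so the product of the supports contains at most $s\,j_1\cdots j_m/j$ points of $\Omega_s$. For uniformly random $S$, the value $S[x_1,\dots,x_m]$ is thus a weighted sum of independent signs with variance at most $s/j$. By Hoeffding's inequality, its modulus exceeds $u\sqrt s$ with probability at most $2e^{-u^2j/2}$.

There are at most $(2n+1)^{mj}$ flat tuples with largest support size $j$. With $u^2=2m\ln(2n+1)+6$, the total failure probability is at most $\sum_{j\ge1}2e^{-3j}<1/2$. This proves (7). ∎

## C Finite Sets of Query Points

In Lemma 3, evaluate $\phi$ at a rounding $\bar y$ of $y$ to a finite net of the ball of radius $R$. This changes the ideal linear function by at most $d^m\|y-\bar y\|$, which is negligible for a fine enough net. Since $\nu$ is finitely supported and there are finitely many sign vectors, all query points then lie in a finite set independent of $f$.

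In Corollary 4, the function $f$ is Lipschitz with a constant depending only on $k$ and $M$. Replace $f$ by its composition with rounding to a fine finite grid in a large ball. This changes $f$ arbitrarily little in $L^2$ of each of the Gaussian measures used, uniformly over the class. Since $U_\rho$ is an $L^2$ contraction, the change in (6) is also arbitrarily small.

The query bounds are unaffected. The lower bounds place no restriction on the query set.
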